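\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ho}{H_0^1(\Omega)}
\newcommand{\Hm}{H^{-1}(\Omega)}
\newcommand{\Lipc}{\mathrm{Lip}_{\mathrm c}^+(\Omega)}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diam}{diam}

\title{On the Existence of Lagrange Multipliers with Finite Energy for the Bilateral Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rauls and Ulbrich showed that the residual of a bilateral obstacle problem with separated obstacles $\psi<\varphi$ is the difference of two nonnegative Radon measures, and that these measures need not belong to $H^{-1}$. We ask for which data the two constraints do have Lagrange multipliers in $H^{-1}$. For Lipschitz obstacles, which may touch, we prove that multipliers exist for all loads in $W^{-1,p}$ if and only if $w/(\varphi-\psi)\in L^{p/(p-2)}$ for every $w\in H_0^1$. For separated obstacles in dimension $d\ge3$ the threshold is $p=4d/(d+2)$, which lies below the range where solutions are continuous, and the Lorentz space $L^{4d/(d+2),4}$ is the largest admissible rearrangement invariant class. For a generic load in $H^{-1}$ both measures have infinite energy. The proofs rest on an inequality of Lewy--Stampacchia type that is quadratic in first order data, and on a construction that reverses it. The same tools give the optimal H\"older exponent for the dependence of the solution on the obstacles in the energy norm. We also characterize the points where this dependence is directionally differentiable.
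\end{abstract}

{\small\noindent\textbf{Key words---} bilateral obstacle problem, Lagrange multipliers, Hardy--Sobolev inequality, sensitivity analysis

\noindent\textbf{AMS subject classifications---} 35J86, 49J40, 49K40, 46E35, 31B15\par}

\section{Introduction}

Let $\Omega\subseteq\mathbb R^d$, $d\ge2$, be nonempty, open and bounded. The subject of this paper is the bilateral obstacle problem
\begin{equation}\label{BOP}
\text{Find } y\in K:\quad \langle Ly-\zeta,z-y\rangle\ge0\quad\forall\,z\in K,
\end{equation}
where
\[
K:=\{z\in\Ho\mid \psi\le z\le\varphi\text{ a.e.\ in }\Omega\}.
\]
The operator is $L=-\dive(a\nabla\,\cdot\,)$. The matrix field $a$ is measurable, not necessarily symmetric, and satisfies $a\eta\cdot\eta\ge\lambda|\eta|^2$ and $|a\eta|\le\Lambda|\eta|$ for all $\eta\in\mathbb R^d$, with $\lambda>0$. We write the load $\zeta\in\Hm$ as $\zeta=-\dive F$ with $F\in L^2(\Omega)^d$. Throughout, $\psi,\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$, the set $K$ is nonempty, and the gap
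\[
h:=\varphi-\psi
\]
is positive almost everywhere. The obstacles may thus touch on a null set or at the boundary. Some of our statements use the separation hypothesis of \cite{RU}.

\begin{assumption}\label{A}
There is a constant $c_0>0$ with $h\ge c_0$ a.e.\ in $\Omega$.
\end{assumption}

Problem \eqref{BOP} has a unique solution, which depends Lipschitz continuously on $\zeta$, see \cite{Rod}. If there is only one obstacle, the residual $\xi:=Ly-\zeta\in\Hm$ has a sign and is the Lagrange multiplier of the constraint. With two obstacles one wants a multiplier for each of them. We say that \emph{Lagrange multipliers exist} for the load $\zeta$ if there are nonnegative $\mu,\nu\in\Hm$ with
\begin{equation}\label{KKT}
\xi=\mu-\nu,\qquad y=\psi\quad\mu\text{-a.e.},\qquad y=\varphi\quad\nu\text{-a.e.}
\end{equation}

In their study of generalized derivatives, Rauls and Ulbrich \cite[Thm.~3.4]{RU} proved under Assumption~\ref{A} that \eqref{KKT} always holds with Radon measures $\xi_\psi,\xi^\varphi$. These have finite energy, that is, they lie in $\Hm$, if the two active sets have positive distance \cite[Lem.~3.5]{RU}. A planar example shows that the energy can be infinite \cite[Ex.~3.6]{RU}. A related example is due to Wachsmuth \cite[App.~2]{Wac}, and the underlying cancellation of opposite charges goes back to Cartan \cite{Car}. The usual route to a positive distance is continuity of $y$ and of the obstacles, as in the setting of \cite[Sect.~6]{CW}. On the scale $W^{-1,p}$ this calls for $p>d$. A second route to \eqref{KKT} is the bilateral Lewy--Stampacchia inequality \cite{MM,GM}, which is also used in the recent duality theory \cite{AAP}. It requires order bounds for the second order expressions $L\psi-\zeta$ and $L\varphi-\zeta$. In the theory of stopping games one assumes instead that a difference of two potentials of finite energy lies between the obstacles \cite{Zab}. Finally, the gradient estimates of \cite{BLO,XF} control the difference of the two measures, but not each of them.

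In this paper we ask exactly how much integrability of the data, and how wide a gap, are needed for \eqref{KKT}. To our knowledge, this question has not been studied. Our main result is Theorem~\ref{Thm:Main}. For a Lipschitz domain, Lipschitz obstacles and $2\le p\le\infty$, it states that Lagrange multipliers exist for all $F\in L^p(\Omega)^d$ if and only if the Hardy--Sobolev inequality
\begin{equation}\label{HS}
\Big\|\frac{w}{\varphi-\psi}\Big\|_{L^{p/(p-2)}(\Omega)}\le C\,\|\nabla w\|_{L^2(\Omega)}\qquad\forall\,w\in\Ho
\end{equation}
holds. For separated obstacles this means $p>2$ if $d=2$ and
\[
p\ge p_*:=\frac{4d}{d+2}
\]
if $d\ge3$. Note that $p_*<\min(d,4)$ for $d\ge3$. For obstacles that touch, \eqref{HS} forces $p\ge4$, and at $p=4$ it is Hardy's inequality with the gap in place of the distance to the boundary.

For separated obstacles we obtain finer results, with no regularity of $\Omega$. Theorem~\ref{Thm:Lorentz} gives the optimal integrability of the data for $\xi_\psi,\xi^\varphi\in W^{-1,q}(\Omega)$ when $d/(d-1)<q\le2$. Theorem~\ref{Thm:Generic} shows that any given unbounded $w\in\Ho$ is, for a generic load, integrable with respect to neither measure. Hence the class $\Ho\cap L^\infty(\Omega)$ of test functions in \cite[Thm.~3.4]{RU} cannot be enlarged by a single function.

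Our strategy starts from the function $v=(y-\psi)/h$, which was used in \cite{RU} to define the two measures. We show that, modulo $\Hm$, both measures are equal to one and the same integrable function. Ellipticity bounds this function from above by
\[
\frac{\max(|F-a\nabla\psi|,|F-a\nabla\varphi|)^2}{4\lambda\,(\varphi-\psi)},
\]
in which the solution no longer appears. Since the measures are nonnegative, a one-sided bound is enough, and no regularity theory for $y$ is needed. For the converse we construct loads under which $y$ oscillates between the obstacles at the length scale $h/|F|$. They attain the bound up to a constant.

The same oscillations govern the dependence on the obstacles, which matters when these act as controls \cite{BL}. With one obstacle, a translation converts a perturbation of the obstacle in $\Ho$ into a perturbation of the load, so the dependence is Lipschitz. This device appears in the proof of \cite[Lem.~4.5]{RU} for perturbations away from the other active set. For general perturbations of two obstacles the conclusion is false. If $F,\nabla\psi,\nabla\varphi$ are in $L^p$ with $2<p\le d$, the optimal H\"older exponent is
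\[
\alpha=\frac{d\,(p-2)}{p\,(d-2)},
\]
see Theorem~\ref{Thm:Holder}. It equals $1/2$ precisely at $p=p_*$.

Section~\ref{Sec:Def} fixes notation and collects the results that we quote. The upper bound for the two measures is derived in Section~\ref{Sec:Upper}, and the lower bounds in Section~\ref{Sec:Lower}. Section~\ref{Sec:Main} combines them to characterize the existence of Lagrange multipliers. Section~\ref{Sec:Obst} treats perturbations of the obstacles.

\section{Basic Definitions and Known Results}\label{Sec:Def}

On $\Ho$ we use $(z,w):=\int_\Omega\nabla z\cdot\nabla w\dd x$ and the associated norm $\|\cdot\|$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, the conjugate exponent is $p'$, and $M:=\|h\|_\infty$. Positive and negative parts are $u_\pm:=\max(\pm u,0)$. Cubes are open and parallel to the axes, and $2Q$ is the concentric double of $Q$. Constants $C$ may change from line to line.

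If $u\in H^1(\Omega)\cap L^\infty(\Omega)$ and $w\in\Ho\cap L^\infty(\Omega)$, then $uw\in\Ho$ and the product rule holds. By dominated convergence,
\begin{equation}\label{prod}
\|w_n\|\to0,\quad \sup_n\|w_n\|_\infty<\infty\qquad\Longrightarrow\qquad\|uw_n\|\to0,
\end{equation}
compare \cite[Lem.~3.3]{RU}.

\subsection{Function Spaces and Inequalities}

The capacity $\capa(E)$ of a compact set $E\subseteq\Omega$ is the infimum of $\|w\|^2$ over all $w\in C_{\mathrm c}^\infty(\Omega)$ with $0\le w\le1$ and $w=1$ near $E$. Sobolev functions are identified with their quasi-continuous representatives. Inequalities between them that hold a.e.\ in $\Omega$ then hold quasi-everywhere (q.e.). A nonnegative $\mu\in\Hm$ is a Radon measure that vanishes on sets of capacity zero, and it satisfies $\Ho\subseteq L^1(\mu)$ and $\langle\mu,w\rangle=\int w\dd\mu$, see \cite[Sect.~6.4]{BS}.

We set $W^{-1,q}(\Omega):=\{-\dive F\mid F\in L^q(\Omega)^d\}$, and we write $\Lipc$ for the nonnegative Lipschitz functions with compact support in $\Omega$. For $1<q<\infty$, a nonnegative Radon measure $\mu$ belongs to $W^{-1,q}(\Omega)$ if and only if $\int w\dd\mu\le C\|\nabla w\|_{q'}$ for all $w\in\Lipc$.

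\begin{definition}
Let $f^*$ denote the nonincreasing rearrangement of $|f|$.
\begin{enumerate}
\item The Lorentz space $L^{p,r}(\Omega)$ consists of all $f$ for which
$\|f\|_{p,r}:=\|t^{1/p}f^*(t)\|_{L^r(\mathrm dt/t)}$ is finite.
\item A linear subspace $X\subseteq L^2(\Omega)$ is \emph{rearrangement invariant} if $f\in X$ and $\tilde f^*\le f^*$ imply $\tilde f\in X$. A \emph{load of class $X$} is a load $-\dive F$ with $|F|\in X$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{Lem:Ineq}
\begin{enumerate}
\item If $\Omega$ is a Lipschitz domain and $\delta:=\operatorname{dist}(\cdot,\partial\Omega)$, then $\|w/\delta\|_2\le C\|w\|$ for all $w\in\Ho$.
\item For $1<p,r<\infty$ we have $\int_\Omega|fw|\dd x\le\|f\|_{p,r}\|w\|_{p',r'}$. For $1<r<d$ and $w\in W_0^{1,r}(\Omega)$ we have $\|w\|_{dr/(d-r),r}\le C\|\nabla w\|_r$.
\item A nonnegative Radon measure $\sigma$ satisfies $\int w^2\dd\sigma\le C\|w\|^2$ for all $w\in C_{\mathrm c}^\infty(\Omega)$ if and only if $\sigma(E)\le C'\capa(E)$ for all compact $E\subseteq\Omega$.
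\end{enumerate}
\end{lemma}

\begin{proof}
See \cite{Nec} for Hardy's inequality, \cite{ON,Pee} for the inequalities in Lorentz spaces, and \cite[Ch.~2]{Maz} for the last statement.
\end{proof}

\subsection{The Two Measures and the Tangent Cone}

For the solution $y$ of \eqref{BOP} we put
\begin{align*}
R_K&:=\{e\in\Ho\mid y+te\in K\text{ for some }t>0\},\\
T_K&:=\{e\in\Ho\mid e\ge0\text{ q.e.\ on }\{y=\psi\},\ e\le0\text{ q.e.\ on }\{y=\varphi\}\}.
\end{align*}
Under Assumption~\ref{A}, the function
\[
v:=\frac{y-\psi}{h}
\]
belongs to $H^1(\Omega)$ and has values in $[0,1]$.

\begin{lemma}\label{Lem:RU}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item There are nonnegative Radon measures $\xi_\psi$ and $\xi^\varphi$ that vanish on sets of capacity zero, are concentrated on $\{y=\psi\}$ and $\{y=\varphi\}$, respectively, and satisfy
\[
\int w\dd\xi_\psi=\langle\xi,(1-v)w\rangle,\qquad \int w\dd\xi^\varphi=-\langle\xi,vw\rangle
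\]
for all $w\in\Ho\cap L^\infty(\Omega)$.
\item The cone $T_K$ is the closure of $R_K$. In particular, $\langle\xi,e\rangle\ge0$ for all $e\in T_K$. Moreover, $R_K\cap\xi^\perp$ is dense in $T_K\cap\xi^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is contained in \cite[Thm.~3.4]{RU} and its proof. The second is due to Mignot \cite[Lem.~3.4, Thm.~3.2]{Mig}.
\end{proof}

Under Assumption~\ref{A} the two active sets are disjoint up to capacity zero, so any pair as in \eqref{KKT} is the Jordan decomposition of $\xi$. Thus Lagrange multipliers exist if and only if $\xi_\psi,\xi^\varphi\in\Hm$.

\section{An Upper Bound for the Two Measures}\label{Sec:Upper}

For a load $\zeta=-\dive F$ we define
\[
\Phi:=a\nabla y-F,\qquad g:=\max\big(|F-a\nabla\psi|,\,|F-a\nabla\varphi|\big).
\]
Then $\xi=-\dive\Phi$, and $g\in L^2(\Omega)$ depends only on the data.

\begin{theorem}\label{Thm:Upper}
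Let Assumption~\ref{A} hold. For $\mu\in\{\xi_\psi,\xi^\varphi\}$ and every nonnegative $w\in\Ho\cap L^\infty(\Omega)$ we have
\begin{align}
\int w\dd\mu&\le\int_\Omega|\Phi||\nabla w|\dd x+\int_\Omega\big(g|\nabla v|-\lambda h|\nabla v|^2\big)\,w\dd x\label{U1}\\
&\le\int_\Omega|\Phi||\nabla w|\dd x+\frac1{4\lambda}\int_\Omega\frac{g^2}{h}\,w\dd x.\label{U2}
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{Lem:RU} and the product rule give
\begin{align*}
\int w\dd\xi_\psi&=\int_\Omega(1-v)\,\Phi\cdot\nabla w\dd x-\int_\Omega w\,\Phi\cdot\nabla v\dd x,\\
\int w\dd\xi^\varphi&=-\int_\Omega v\,\Phi\cdot\nabla w\dd x-\int_\Omega w\,\Phi\cdot\nabla v\dd x.
\end{align*}
Differentiating $y=\psi+vh$, we find
\begin{equation}\label{flux}
\Phi=h\,a\nabla v-P,\qquad P:=(1-v)(F-a\nabla\psi)+v\,(F-a\nabla\varphi).
\end{equation}
Since $0\le v\le1$, we have $|P|\le g$. Therefore
\[
-\Phi\cdot\nabla v\le g|\nabla v|-\lambda h|\nabla v|^2\le\frac{g^2}{4\lambda h},
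\]
and both inequalities follow.
\end{proof}

The first two formulas in the proof are an explicit decomposition into $H^{-1}+L^1$, of the kind known for finite measures that vanish on sets of capacity zero \cite{BGO}. The common part $-\Phi\cdot\nabla v$ cancels in $\xi$. As $c_0$ does not occur in \eqref{U2}, we can pass to obstacles that touch.

\begin{corollary}\label{Cor:Exist}
Suppose that $g^2/h\in\Hm$, where Assumption~\ref{A} is not required. Then there are Lagrange multipliers $\mu,\nu$ whose norms in $\Hm$ are at most
\[
\|\Phi\|_2+\frac1{4\lambda}\,\|g^2/h\|_{\Hm}.
\]
\end{corollary}

\begin{proof}
Let $y_\varepsilon$ be the solution for the obstacles $\psi$ and $\varphi+\varepsilon$, $\varepsilon>0$. Testing its variational inequality with $y$ gives
\[
\lambda\|y_\varepsilon-y\|^2\le-\langle\xi,y_\varepsilon-y\rangle.
\]
Hence $(y_\varepsilon)$ is bounded. Every weak cluster point $\bar y$ for $\varepsilon\to0$ lies in $K$, so that $\langle\xi,\bar y-y\rangle\ge0$. It follows that $y_\varepsilon\to y$ in $\Ho$.

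The perturbed problem satisfies Assumption~\ref{A}, has the same function $g$, and has the larger gap $h+\varepsilon$. We apply \eqref{U2} to $|w|$ for $w\in C_{\mathrm c}^\infty(\Omega)$. This shows that its measures $\mu_\varepsilon,\nu_\varepsilon$ lie in $\Hm$ and obey the stated bound with $a\nabla y_\varepsilon-F$ in place of $\Phi$. Along a sequence they converge weakly to nonnegative $\mu,\nu\in\Hm$ that obey the stated bound and satisfy $\xi=\mu-\nu$. For $\chi\in C_{\mathrm c}^\infty(\Omega)$ we have
\[
\langle\mu_\varepsilon,\chi(y_\varepsilon-\psi)\rangle=\langle\nu_\varepsilon,\chi(\varphi+\varepsilon-y_\varepsilon)\rangle=0.
\]
The test functions converge strongly. In the limit we obtain $y=\psi$ $\mu$-a.e.\ and $y=\varphi$ $\nu$-a.e.
\end{proof}

A second consequence is an inequality of Caccioppoli type, which we need in Section~\ref{Sec:Obst}.

\begin{corollary}\label{Cor:Cacc}
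Let Assumption~\ref{A} hold. There is $C=C(\lambda,\Lambda,c_0,M)$ with
\[
\|w\nabla v\|_2+\|w\Phi\|_2\le C\big(\|w\|+\|wg\|_2\big)\qquad\forall\,w\in\Ho\cap L^\infty(\Omega).
\]
\end{corollary}

\begin{proof}
We insert $w^2$ into \eqref{U1}. The left-hand side is nonnegative, so
\[
\lambda c_0\|w\nabla v\|_2^2\le2\|w\Phi\|_2\|w\|+\|wg\|_2\|w\nabla v\|_2.
\]
By \eqref{flux} we have $\|w\Phi\|_2\le\Lambda M\|w\nabla v\|_2+\|wg\|_2$. Young's inequality completes the proof.
\end{proof}

\section{Lower Bounds for the Two Measures}\label{Sec:Lower}

\subsection{Oscillating Solutions}

The next lemma reverses \eqref{U2}. As in \cite[Ex.~3.6]{RU}, we prescribe the solution and the residual first and then read off the load. Assumption~\ref{A} is not needed.

\begin{lemma}\label{Lem:Osc}
Let $Q_i\subseteq\Omega$ be at most countably many disjoint cubes with side lengths $r_i$. Let $s_i,G_i$ be positive numbers such that
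\[
h\le s_i\le G_ir_i\quad\text{a.e.\ on }Q_i,\qquad G:=\sum_iG_i\mathbf 1_{Q_i}\in L^2(\Omega).
\]
Then there is a field $F$ with $|F|\le C(G+|\nabla\psi|+|\nabla\varphi|)$ for which the solution $y$ and the residual $\xi$ have the following properties. Here $C=C(d,\Lambda)$.
\begin{enumerate}
\item If $\xi=\mu-\nu$ in the sense of distributions with nonnegative Radon measures $\mu,\nu$, then
\begin{equation}\label{Low}
\sum_i\frac{G_i^2}{s_i}\int_{Q_i}w\dd x\le C\Big(\int w\dd\mu+\int_\Omega G|\nabla w|\dd x\Big)\qquad\forall\,w\in\Lipc.
\end{equation}
The same holds with $\nu$ in place of $\mu$.
\item If $e\in\Ho$ satisfies $e\ge1$ a.e.\ on $Q_i\cap\{y=\psi\}$ and $e\le0$ a.e.\ on $Q_i\cap\{y=\varphi\}$ for some $i$, then
\[
\frac{G_i^2}{s_i^2}\,|Q_i|\le C\int_{Q_i}|\nabla e|^2\dd x.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We divide $Q_i$ into $n_i^d$ equal cubes, where $n_i:=\lfloor G_ir_i/s_i\rfloor\ge1$. Both assertions follow by summation from those for the smaller cubes. Hence we may assume
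\begin{equation}\label{scale}
s_i\le G_ir_i\le2s_i.
\end{equation}

Let $B$ be the ball of radius $1/2$ about the origin. Choose nonnegative radial functions $\sigma_+,\sigma_-\in C_{\mathrm c}^\infty(B)$ with integral one and disjoint supports. Choose $\chi_+,\chi_-\in C_{\mathrm c}^\infty(B)$ with values in $[0,1]$ and disjoint supports such that $\chi_\pm=1$ on $\operatorname{supp}\sigma_\pm$. Since $\sigma_+-\sigma_-$ is radial and has integral zero, its Newtonian potential $\beta$ belongs to $C_{\mathrm c}^\infty(B)$, and $-\Delta\beta=\sigma_+-\sigma_-$. A superscript $i$ denotes composition with $x\mapsto(x-x_i)/r_i$, where $x_i$ is the center of $Q_i$.

The function $y_0:=\psi_+-\varphi_-\in H^1(\Omega)$ is the pointwise projection of $0$ onto $[\psi,\varphi]$. It satisfies $|y_0|\le|z|$ for any $z\in K$, and therefore $y_0\in K$. We set
\[
y:=y_0+\sum_i\big(\chi_+^i\,(\psi-y_0)+\chi_-^i\,(\varphi-y_0)\big),\qquad u:=\sum_is_i\beta^i.
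\]
On $Q_i$ we have $|\psi-y_0|,|\varphi-y_0|\le s_i\le G_ir_i$. So the $i$-th term of each series is supported in $Q_i$ and has gradient at most $C(G_i+|\nabla\psi|+|\nabla\varphi|)$. Both series thus converge in $\Ho$, and $F:=a\nabla y-\nabla u$ satisfies the stated bound. At each point $y$ is a convex combination of $y_0$, $\psi$ and $\varphi$, whence $y\in K$. With $\zeta:=-\dive F$ we have $Ly-\zeta=-\Delta u$, and for $z\in K$
\[
\langle-\Delta u,z-y\rangle=\sum_i\frac{s_i}{r_i^2}\int_{Q_i}\sigma_+^i\,(z-\psi)+\sigma_-^i\,(\varphi-z)\dd x\ge0.
\]
Hence $y$ solves \eqref{BOP} and $\xi=-\Delta u$.

Since $\int\sigma_\pm^i\dd x=|Q_i|$, Poincar\'e's inequality in $L^1(Q_i)$ gives
\begin{equation}\label{Poin}
\Big|\int_{Q_i}w\dd x-\int_{Q_i}w\,\sigma_\pm^i\dd x\Big|\le Cr_i\int_{Q_i}|\nabla w|\dd x\qquad\forall\,w\in\Ho.
\end{equation}

ad 1.: On $Q_i$ the measure $\mu-\nu$ has the density $s_ir_i^{-2}(\sigma_+^i-\sigma_-^i)$. Thus $\mu\ge s_ir_i^{-2}\sigma_+^i\dd x$ and $\nu\ge s_ir_i^{-2}\sigma_-^i\dd x$ on $Q_i$. We multiply \eqref{Poin} by $s_i/r_i^2$ and sum over $i$. This gives \eqref{Low}, because \eqref{scale} implies $s_i/r_i\le G_i$ and $s_i/r_i^2\ge G_i^2/(4s_i)$.

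ad 2.: By the sign conditions and \eqref{Poin},
\[
r_i^d\le\int_{Q_i}e\,(\sigma_+^i-\sigma_-^i)\dd x\le Cr_i^{1+d/2}\|\nabla e\|_{L^2(Q_i)}.
\]
It remains to use $r_i^{-1}\ge G_i/(2s_i)$.
\end{proof}

The following special case will be used twice.

\begin{example}\label{Ex:Test}
Let $X$ be rearrangement invariant with $|\nabla\psi|,|\nabla\varphi|\in X$, and let $f\in X$. Choose cubes $Q_j$, $j\ge1$, with sides $r_j=2^{-j}r_0\le1$ such that the cubes $2Q_j$ are disjoint and contained in $\Omega$. Choose $w_j\in C_{\mathrm c}^\infty(2Q_j)$ with
\begin{equation}\label{bump}
0\le w_j\le1,\qquad w_j=1\text{ on }Q_j,\qquad|\nabla w_j|\le C/r_j.
\end{equation}
We set
\[
f_j:=f^*(2r_j^d),\qquad J:=\{j\mid f_jr_j\ge M\},\qquad G:=\sum_{j\in J}f_j\mathbf 1_{Q_j}.
\]
If $t\ge0$ and $j$ is the smallest index with $f_j>t$, then
\[
|\{G>t\}|\le\sum_{i\ge j}r_i^d\le2r_j^d\le|\{|f|>t\}|.
\]
Hence $G^*\le f^*$ and $G\in X$. Lemma~\ref{Lem:Osc}, applied to $(Q_j)_{j\in J}$ with $s_j=M$, yields a load of class $X$. We call it the \emph{test load of $f$}. Since $f^*$ is monotone, we have for $1<p<\infty$ and $1\le r\le\infty$
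\begin{equation}\label{disc}
f\in L^{p,r}(\Omega)\iff\big(f_jr_j^{d/p}\big)_{j\ge1}\in\ell^r.
\end{equation}
The indices that the test load omits satisfy
\begin{equation}\label{omit}
f_jr_j^{d/p}\le Mr_j^{d/p-1}\qquad\forall\,j\notin J.
\end{equation}
\end{example}

\begin{remark}\label{Rem:Shift}
If $L=-\Delta$, the field of the test load is $F=\nabla(y-u)$, and $y-u\in\Ho\cap L^\infty(\Omega)$. Subtracting $y-u$ from both obstacles gives a problem with load zero, the same gap and the same residual. The gradients of the new obstacles are again of class $X$. So the oscillations can also be placed entirely in the obstacles.
\end{remark}

\subsection{Generic Loads}

For loads in $\Hm$ we use test functions of given energy whose Laplacian is small as a measure.

\begin{lemma}\label{Lem:Cond}
Let $w\in\Ho$ be nonnegative and unbounded, and let $\tau>0$. Then there is $e\in\Ho$ with $0\le e\le1$, $e=0$ a.e.\ on $\{w\le\tau\}$, $\|e\|^2=1/\tau$, and
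\[
|(e,z)|\le\frac2\tau\,\|z\|_\infty\qquad\forall\,z\in\Ho\cap L^\infty(\Omega).
\]
\end{lemma}

\begin{proof}
For a measurable set $E$ consider the closed affine set
\[
\mathcal A(E):=\{e\in\Ho\mid e=1\text{ a.e.\ on }E,\ e=0\text{ a.e.\ on }\{w\le\tau\}\}.
\]
Put $\phi:=\min((w-\tau)_+,1)$. The set $\{\phi=1\}$ has positive measure and hence a density point $x_0\in\Omega$. Since $d\ge2$, there are $\chi_n\in C_{\mathrm c}^\infty(\Omega)$ with $0\le\chi_n\le1$, $\chi_n=1$ near $x_0$ and $\|\chi_n\|\to0$. By \eqref{prod} we can fix $n$ with $\|\phi\chi_n\|^2\le1/\tau$. The set $E:=\{\phi\chi_n=1\}$ has positive measure, and $\phi\chi_n\in\mathcal A(E)$.

Let $e_0$ be the element of least norm in $\mathcal A(E)$. Truncation shows $0\le e_0\le1$, and $\theta:=\tau\|e_0\|^2$ lies in $(0,1]$. We define
\[
e:=\min(e_0/\theta,1),\qquad E':=\{e_0\ge\theta\}.
\]
Let $\tilde e\in\mathcal A(E')\subseteq\mathcal A(E)$. Minimality gives $(e_0,\tilde e)=\|e_0\|^2=\theta/\tau$. Moreover, $\nabla\tilde e=0$ a.e.\ on $E'$ and $\nabla e_0=\theta\nabla e$ a.e.\ outside $E'$. Hence $(e,\tilde e)=1/\tau$. The choice $\tilde e=e$ shows $\|e\|^2=1/\tau$, and the Cauchy--Schwarz inequality then gives $\|\tilde e\|^2\ge1/\tau$ on $\mathcal A(E')$.

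Now let $\|z\|_\infty\le1$ and $0<t<1/2$. The function
\[
\tilde e:=\min\Big(1,\frac{(e+tz-t)_+}{1-2t}\Big)
\]
belongs to $\mathcal A(E')$. Therefore $(1-2t)^2/\tau\le\|e+tz\|^2$. Letting $t\to0$ yields $(e,z)\ge-2/\tau$, and the same holds for $-z$.
\end{proof}

\begin{theorem}\label{Thm:Generic}
Let Assumption~\ref{A} hold and let $w\in\Ho\setminus L^\infty(\Omega)$. Then the loads with
\[
\int|w|\dd\xi_\psi=\int|w|\dd\xi^\varphi=\infty
\]
form a dense $G_\delta$ subset of $\Hm$. In particular, Lagrange multipliers exist only for a meager set of loads in $\Hm$.
\end{theorem}

\begin{proof}
We may assume $w\ge0$. The problem with operator $-\Delta$ and load $-\Delta y-\xi$ has the same solution, residual and measures as \eqref{BOP}. The map $\zeta\mapsto-\Delta y-\xi$ is continuous, and exchanging the two operators gives a continuous inverse. Hence we may also assume $L=-\Delta$.

For $N\in\mathbb N$ the map
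\[
\zeta\mapsto\int\min(w,N)\dd\xi_\psi=\langle\xi,(1-v)\min(w,N)\rangle
\]
is continuous. Indeed, along a convergent sequence of loads the residuals converge strongly. The functions $(1-v)\min(w,N)$ are bounded in $\Ho$ and converge in $L^2(\Omega)$, so they converge weakly. By monotone convergence, the sets
\[
\mathcal E_n:=\Big\{\zeta\in\Hm\Bigm|\int w\dd\xi_\psi\le n\Big\}
\]
are closed.

Let $e$ be given by Lemma~\ref{Lem:Cond} and put $z_\tau:=\sqrt\tau\,e$. Then $z_\tau$ is bounded, $\|z_\tau\|=1$ and $0\le z_\tau\le w/\sqrt\tau$. In particular, $z_\tau\rightharpoonup0$ as $\tau\to\infty$. With $C_0:=\max(\|\psi\|_\infty,\|\varphi\|_\infty)$, every $\zeta\in\mathcal E_n$ satisfies
\[
\langle\zeta,z_\tau\rangle=(y,z_\tau)-\int z_\tau\dd\xi_\psi+\int z_\tau\dd\xi^\varphi\ge-\frac{2C_0+n}{\sqrt\tau}.
\]
Suppose that $\mathcal E_n$ contains a closed ball with center $\zeta_0$ and radius $r>0$. The choice $\zeta=\zeta_0+r\Delta z_\tau$ gives $\langle\zeta_0,z_\tau\rangle-r\ge-(2C_0+n)/\sqrt\tau$, which is false for large $\tau$. Thus $\mathcal E_n$ is nowhere dense. The same argument with reversed signs applies to $\xi^\varphi$, and Baire's theorem gives the first assertion. The second follows because $\Ho$ contains unbounded functions for $d\ge2$.
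\end{proof}

\section{Existence of Lagrange Multipliers}\label{Sec:Main}

\subsection{Separated Obstacles}

Under Assumption~\ref{A}, inequality \eqref{U2} shows that $\xi_\psi,\xi^\varphi\in W^{-1,q}(\Omega)$ for every load if $1<q<d/(d-1)$, since then $W_0^{1,q'}(\Omega)\subseteq L^\infty(\Omega)$. For larger $q$ we have the following characterization.

\begin{theorem}\label{Thm:Lorentz}
Let $d\ge3$ and let Assumption~\ref{A} hold. Let $X$ be rearrangement invariant with $|\nabla\psi|,|\nabla\varphi|\in X$, and let
\[
\frac d{d-1}<q\le2,\qquad p:=\frac{2dq}{d+q}.
\]
Then $\xi_\psi,\xi^\varphi\in W^{-1,q}(\Omega)$ for all loads of class $X$ if and only if $X\subseteq L^{p,2q}(\Omega)$. In particular, Lagrange multipliers exist for all loads of class $X$ if and only if $X\subseteq L^{p_*,4}(\Omega)$.
\end{theorem}

\begin{proof}
The exponents satisfy $2\le q'<d$, $2<p<d$, $(p/2)'=dq'/(d-q')$ and $2d/p=1+d/q$.

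Let $X\subseteq L^{p,2q}(\Omega)$. For a load of class $X$ we have $g\in X$, hence $g^2\in L^{p/2,q}(\Omega)$. By Lemma~\ref{Lem:Ineq}, every $w\in\Lipc$ satisfies
\[
\int_\Omega g^2w\dd x\le\|g^2\|_{p/2,q}\,\|w\|_{(p/2)',q'}\le C\|\nabla w\|_{q'}.
\]
Since $q'\ge2$, the first term in \eqref{U2} is bounded in the same way. So both measures belong to $W^{-1,q}(\Omega)$.

Conversely, let $f\in X$ and suppose that $\xi_\psi\in W^{-1,q}(\Omega)$ for the test load of $f$ from Example~\ref{Ex:Test}. For a finitely supported sequence $(t_j)_{j\in J}$ of nonnegative numbers put
\[
w:=\sum_{j\in J}t_j\,r_j^{1-d/q'}w_j.
\]
The supports are disjoint, so $\|\nabla w\|_{q'}\le C\|(t_j)\|_{\ell^{q'}}$. As $d+1-d/q'=2d/p$, inequality \eqref{Low} gives
\[
\sum_{j\in J}t_j\big(f_jr_j^{d/p}\big)^2\le C\|(t_j)\|_{\ell^{q'}}.
\]
By duality, $(f_jr_j^{d/p})_{j\in J}\in\ell^{2q}$. The remaining terms decay geometrically by \eqref{omit}, because $p<d$. Now \eqref{disc} yields $f\in L^{p,2q}(\Omega)$.
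\end{proof}

\subsection{Obstacles that May Touch}

We now come to the main theorem. We write $m:=p/(p-2)$ for the exponent conjugate to $p/2$, so that $m=\infty$ for $p=2$ and $m=1$ for $p=\infty$. By the closed graph theorem, \eqref{HS} holds as soon as $w/h\in L^m(\Omega)$ for every $w\in\Ho$.

\begin{theorem}\label{Thm:Main}
Let $\Omega$ be a bounded Lipschitz domain, let $\psi$ and $\varphi$ be Lipschitz continuous, and let $2\le p\le\infty$. Then the following statements are equivalent.
\begin{enumerate}
\item Lagrange multipliers exist for every load in $W^{-1,p}(\Omega)$.
\item The Hardy--Sobolev inequality \eqref{HS} holds.
\end{enumerate}
If $\inf_\Omega h=0$, both statements are false for $p<4$.
\end{theorem}

\begin{proof}
Assume \eqref{HS} and let $F\in L^p(\Omega)^d$. Then $g\in L^p(\Omega)$, and
\[
\int_\Omega\frac{g^2}{h}\,|w|\dd x\le\|g\|_p^2\,\|w/h\|_m\le C\|w\|\qquad\forall\,w\in\Ho.
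\]
Thus $g^2/h\in\Hm$, and Corollary~\ref{Cor:Exist} applies.

For the converse, assume the first statement. If the function $G$ in Lemma~\ref{Lem:Osc} belongs to $L^p(\Omega)$, the resulting load lies in $W^{-1,p}(\Omega)$. Hence \eqref{Low} holds with some $\mu\in\Hm$. By density and Fatou's lemma,
\begin{equation}\label{Nec}
\sum_i\frac{G_i^2}{s_i}\int_{Q_i}|w|\dd x\le C\|w\|\qquad\forall\,w\in\Ho,
\end{equation}
where $C$ is independent of $w$. We distinguish two cases.

\emph{The case $p<4$.} Suppose that the continuous extension of $h$ vanishes at some $x_0\in\overline\Omega$. Since $\Omega$ is Lipschitz, it contains an open truncated cone with vertex $x_0$. Take a cube whose double is compactly contained in this cone, and shrink it towards $x_0$ by the factors $\vartheta^j$, $j\ge1$. For small $\vartheta>0$ we obtain cubes $Q_j$ with geometrically decreasing sides $r_j$ and disjoint doubles in $\Omega$. They satisfy $h\le\kappa r_j$ on $Q_j$ for some $\kappa>0$. We choose
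\[
s_j:=\kappa r_j,\qquad G_j:=\kappa+r_j^{-d/4}.
\]
Then $G\in L^p(\Omega)$, because $p<4$. Let $w:=\sum_{j=1}^Nr_j^{1-d/2}w_j$ with $w_j\in C_{\mathrm c}^\infty(2Q_j)$ as in \eqref{bump}. We have $\|w\|\le C\sqrt N$, whereas the left-hand side of \eqref{Nec} is at least $N/\kappa$. This is a contradiction for large $N$.

Hence Assumption~\ref{A} holds, which also proves the last assertion of the theorem. Theorem~\ref{Thm:Generic} shows $p>2$, that is, $m<\infty$. If $d\ge3$, Theorem~\ref{Thm:Lorentz} gives $L^p(\Omega)\subseteq L^{p_*,4}(\Omega)$. This forces $p\ge p_*$, that is, $m\le2d/(d-2)$. In every dimension, \eqref{HS} now follows from Sobolev's inequality.

\emph{The case $p\ge4$.} Here $m\le2$. Let $\gamma>0$ be a Lipschitz constant of $h$. The function $\rho:=\min(h/\gamma,\delta)$, extended by zero, is $1$-Lipschitz on $\mathbb R^d$. We use the associated Whitney decomposition, which consists of the maximal dyadic cubes $Q$ with $\diam Q\le\inf_Q\rho$. These cubes are disjoint, lie in $\Omega$, and cover $\Omega$ up to a null set. By maximality, $\rho\le4\diam Q$ on each of them.

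Let $Q_i$ be those cubes that meet $\{h\le\gamma\delta\}$, let $D$ be their union, and put $\kappa:=\gamma\sqrt d$. Then
\begin{equation}\label{Whit}
\kappa r_i\le h\le5\kappa r_i\quad\text{on }Q_i,\qquad h>\gamma\delta\quad\text{a.e.\ on }\Omega\setminus D.
\end{equation}
Fix $w\in\Ho$ and define the step function
\[
\bar w:=\sum_i\Big(\frac1{r_i|Q_i|}\int_{Q_i}|w|\dd x\Big)\mathbf 1_{Q_i}.
\]
Let $G=\sum_iG_i\mathbf 1_{Q_i}\in L^p(\Omega)$ with arbitrary $G_i\ge0$. We apply \eqref{Nec} with $s_i=5\kappa r_i$ and with $G_i+5\kappa$ in place of $G_i$. This gives $\int_DG^2\bar w\dd x<\infty$. Here $G^2$ is an arbitrary nonnegative function in $L^{p/2}(D)$ that is constant on each $Q_i$. The converse of H\"older's inequality for sequences therefore shows $\bar w\in L^m(D)$. Poincar\'e's inequality gives
\[
\sum_i\int_{Q_i}\Big|\frac{|w|}{r_i}-\bar w\Big|^2\dd x\le C\|w\|^2.
\]
Together with \eqref{Whit} and $m\le2$, this yields $w/h\in L^m(D)$. On $\Omega\setminus D$ we have $|w|/h\le|w|/(\gamma\delta)$, which is square integrable by Hardy's inequality. Thus $w/h\in L^m(\Omega)$, and \eqref{HS} follows.
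\end{proof}

\begin{example}
In the setting of Theorem~\ref{Thm:Main}, we determine the exponents $p$ for which multipliers exist for all loads in $W^{-1,p}(\Omega)$.
\begin{enumerate}
\item For separated obstacles the range is $p>2$ if $d=2$ and $p\ge p_*$ if $d\ge3$. In three dimensions it is $p\ge12/5$.
\item For the obstacles $\pm\delta$ of elastic--plastic torsion the range is $p\ge4$ in every dimension, by Hardy's inequality.
\item Let $0\in\Omega$ and let $h$ be comparable to $|x|^2$, as for smooth obstacles with one nondegenerate point of contact. If $d=2$, the range is empty, because $1/h$ is not integrable near $0$. If $d\ge3$, it is $p>4d/(d-2)$, which means $p>12$ in three dimensions. Indeed, for these $p$ we have $1/m-1/2>1/d$, and \eqref{HS} follows from H\"older's inequality and $\|w/|x|\|_2\le C\|w\|$. For $p=4d/(d-2)$ it fails for a function that equals $|x|^{1-d/2}\,|\ln|x||^{-1/m}$ near $0$.
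\end{enumerate}
\end{example}

\section{Dependence of the Solution on the Obstacles}\label{Sec:Obst}

In this section Assumption~\ref{A} is in force. We call $(k,l)\in\Ho^2$ \emph{admissible} if $\psi+k\le\varphi+l$ a.e. The perturbed obstacles may be unbounded and may touch. The next proof shows that their admissible set is nonempty. We write $y_{k,l}$ for the corresponding solution with the same load $\zeta=-\dive F$. The symbols $y,\xi,v,\Phi,g$ refer to the unperturbed problem.

\subsection{H\"older Stability}

\begin{lemma}\label{Lem:Stab}
There is $C=C(\lambda,\Lambda,c_0,M)$ such that every admissible pair satisfies
\[
\|y_{k,l}-y\|\le C\big(\|k\|+\|l\|+\|\min(|l-k|,1)\,g\|_2\big).
\]
\end{lemma}

\begin{proof}
Put $b:=l-k$, $b_1:=\min(b,1)$ and $w:=\min(|b|,1)$. Since $b\ge-h\ge-M$, we have $|b_1|\le\max(1,M)\,w$. Hence $z:=k+vb_1$ belongs to $\Ho$, and
\[
\|z\|\le\|k\|+\|b\|+\max(1,M)\,\|w\nabla v\|_2.
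\]
The function $y+z=\psi+k+v\,(h+b_1)$ lies between the perturbed obstacles, because $0\le h+b_1\le h+b$. With $e:=y_{k,l}-y-z$, the perturbed variational inequality gives
\begin{equation}\label{VIe}
\langle L(e+z),e\rangle\le-\langle\xi,e\rangle.
\end{equation}
On $\{y=\psi\}$ we have $v=0$ and thus $e\ge0$ q.e. On $\{y=\varphi\}$ we have $v=1$ and thus $e\le b-b_1=(b-1)_+$ q.e. Consequently,
\[
e-e_1\in T_K\qquad\text{for }e_1:=\min\big(e_+,(b-1)_+\big).
\]
We have $\|e_1\|\le\|e\|+\|b\|$, and $\nabla e_1=0$ a.e.\ outside $\{w=1\}$. By Lemma~\ref{Lem:RU},
\[
-\langle\xi,e\rangle\le-\langle\xi,e_1\rangle\le\|w\Phi\|_2\big(\|e\|+\|b\|\big).
\]
Inserting this into \eqref{VIe} and using Young's inequality, we obtain
\[
\|e\|\le C\big(\|z\|+\|b\|+\|w\Phi\|_2\big).
\]
The assertion follows from Corollary~\ref{Cor:Cacc} and $\|w\|\le\|b\|$.
\end{proof}

If $d=2$ and $g\in L^p(\Omega)$ for some $p>2$, the lemma and Sobolev's inequality give a Lipschitz estimate. In higher dimensions a whole scale of exponents appears.

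\begin{theorem}\label{Thm:Holder}
Let $d\ge3$ and let $X$ be rearrangement invariant with $|\nabla\psi|,|\nabla\varphi|\in X$. Let
\[
2<p\le d,\qquad\alpha:=\frac{d\,(p-2)}{p\,(d-2)}\in(0,1].
\]
Then the following statements are equivalent.
\begin{enumerate}
\item $X\subseteq L^{p,\infty}(\Omega)$.
\item For every load of class $X$ there is $C$ such that
\[
\|y_{k,l}-y\|\le C\big(\|k\|+\|l\|\big)^\alpha
\]
for all admissible pairs with $\|k\|+\|l\|\le1$.
\end{enumerate}
In particular, $\alpha$ is the optimal exponent for $X=L^p(\Omega)$, and no positive exponent is valid for $X=L^2(\Omega)$.
\end{theorem}

\begin{proof}
Assume the first statement and take a load of class $X$. Then $g\in L^{p,\infty}(\Omega)$, so $\int_Eg^2\dd x\le C|E|^{1-2/p}$ for all measurable $E$. With $2^*:=2d/(d-2)$ we have $1-2/p=2\alpha/2^*$. For $b:=l-k$ it follows that
\[
\|\min(|b|,1)\,g\|_2^2=\int_0^12t\int_{\{|b|>t\}}g^2\dd x\dd t\le C\int_0^1t\,|\{|b|>t\}|^{2\alpha/2^*}\dd t.
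\]
If $\alpha<1$, the bound $|\{|b|>t\}|\le(C\|b\|/t)^{2^*}$ shows that the last integral is at most $C\|b\|^{2\alpha}$. If $\alpha=1$, it is at most $C\|b\|_{2^*,2}^2\le C\|b\|^2$ by Lemma~\ref{Lem:Ineq}. Lemma~\ref{Lem:Stab} now gives the second statement.

Conversely, let $f\in X$ and take the test load of $f$. For $j\in J$ we perturb by $k:=\frac{c_0}2w_j$ and $l:=0$. This pair is admissible, and $\|k\|\le Cr_j^{(d-2)/2}$. The function $e:=\frac2{c_0}(y_{k,0}-y)$ satisfies $e\ge1$ on $Q_j\cap\{y=\psi\}$ and $e\le0$ on $\{y=\varphi\}$. For large $j\in J$, the second part of Lemma~\ref{Lem:Osc} therefore yields
\[
f_jr_j^{d/2}\le C\|e\|\le Cr_j^{\alpha(d-2)/2}=Cr_j^{d/2-d/p}.
\]
Together with \eqref{omit} and $p\le d$, this shows that $(f_jr_j^{d/p})_{j\ge1}$ is bounded. By \eqref{disc}, $f\in L^{p,\infty}(\Omega)$.
\end{proof}

The perturbations in the second half of the proof are smooth, uniformly bounded and keep a gap of at least $c_0/2$. For $L=-\Delta$, Remark~\ref{Rem:Shift} shows that the loss of Lipschitz continuity also occurs with load zero.

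\subsection{Directional Differentiability}

For an individual load, the function $v$ decides whether the dependence on the obstacles is Lipschitz at the given point. The passage to the limit in the following proof is the polyhedricity argument of Mignot and Haraux \cite{Mig,Har}, adapted to a moving admissible set.

\begin{theorem}\label{Thm:Diff}
Let $h$ be Lipschitz continuous and let $\zeta\in\Hm$. Then the following statements are equivalent.
\begin{enumerate}
\item There is $C$ with $\int_E|\nabla v|^2\dd x\le C\capa(E)$ for all compact $E\subseteq\Omega$.
\item Whenever $t_n\searrow0$, $(k_n,l_n)\to(k,l)$ in $\Ho^2$ and the pairs $(t_nk_n,t_nl_n)$ are admissible, the quotients $(y_{t_nk_n,t_nl_n}-y)/t_n$ converge in $\Ho$.
\item There is $C$ with $\|y_{k,l}-y\|\le C(\|k\|+\|l\|)$ for all admissible pairs in a neighborhood of zero.
\end{enumerate}
The limit in the second statement is $z+e$, where $z:=(1-v)k+vl$ and $e$ is the solution of
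\begin{equation}\label{Der}
\text{Find }e\in T_K\cap\xi^\perp:\quad\langle L(e+z),\eta-e\rangle\ge0\quad\forall\,\eta\in T_K\cap\xi^\perp.
\end{equation}
\end{theorem}

\begin{proof}
$1.\Rightarrow2.$: By the third part of Lemma~\ref{Lem:Ineq}, multiplication by $v$ is bounded on $\Ho$. Hence $z_n:=(1-v)k_n+vl_n$ converges to $z$ in $\Ho$. We set
\[
h_n:=h+t_n(l_n-k_n)\ge0,\qquad e_n:=\frac{y_{t_nk_n,t_nl_n}-y}{t_n}-z_n.
\]
Since $v=0$ on $\{y=\psi\}$ and $v=1$ on $\{y=\varphi\}$, we have $e_n\in T_K$. The function $y+t_n(z_n+\eta)$ lies between the perturbed obstacles if and only if
\begin{equation}\label{adm}
-vh_n\le t_n\eta\le(1-v)h_n.
\end{equation}
For every $\eta\in\xi^\perp$ with \eqref{adm}, the perturbed variational inequality gives
\begin{equation}\label{VIn}
\langle L(e_n+z_n),\eta-e_n\rangle\ge\frac{\langle\xi,e_n\rangle}{t_n}\ge0.
\end{equation}
The choice $\eta=0$ shows that $(e_n)$ is bounded and that $\langle\xi,e_n\rangle\to0$. We pass to a subsequence with $e_n\rightharpoonup e\in T_K\cap\xi^\perp$.

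Let $\eta\in R_K\cap\xi^\perp$. Then $\eta$ is bounded, and $-vh\le t_n\eta\le(1-v)h$ for large $n$. The cut-off
\[
\theta_n:=\big(1-t_n|l_n-k_n|/c_0\big)_+
\]
satisfies $\theta_nh\le h_n$, so $\theta_n\eta$ fulfills \eqref{adm} for large $n$. Both $\theta_n\eta$ and $(1-\theta_n)\eta$ belong to $T_K$, and their sum belongs to $\xi^\perp$. Hence $\theta_n\eta\in\xi^\perp$. Moreover, $\theta_n\eta\to\eta$ by \eqref{prod}. Inserting $\theta_n\eta$ into \eqref{VIn} gives
\[
\limsup_{n\to\infty}\,\langle Le_n,e_n\rangle\le\langle L(e+z),\eta\rangle-\langle Lz,e\rangle.
\]
By Lemma~\ref{Lem:RU}, this extends to all $\eta\in T_K\cap\xi^\perp$. The choice $\eta=e$ and coercivity show $e_n\to e$ strongly, and the inequality then becomes \eqref{Der}. Since \eqref{Der} has a unique solution, the whole sequence converges.

$2.\Rightarrow3.$: Otherwise there are admissible pairs with $0<\varepsilon_n:=\|k_n\|+\|l_n\|\le1/n$ and $\|y_{k_n,l_n}-y\|\ge n\varepsilon_n$. For $t_n:=\sqrt n\,\varepsilon_n\to0$, the directions $(k_n,l_n)/t_n$ tend to zero, but the quotients have norm at least $\sqrt n$. This contradicts the second statement.

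$3.\Rightarrow1.$: Let $w\in C_{\mathrm c}^\infty(\Omega)$ with $0\le w\le1$ and $w=1$ near $E$. The pair $(k,0)$ with $k:=hw$ is admissible, and $\|k\|\le C\|w\|$ because $h$ is Lipschitz. Near $E$ both perturbed obstacles equal $\varphi$, so that $y_{k,0}-y=(1-v)h$ and $k=h$ there. Consequently,
\[
h\nabla v=(1-v)\nabla k-\nabla(y_{k,0}-y)\qquad\text{a.e.\ on }E.
\]
This gives $\int_E|\nabla v|^2\dd x\le C\|w\|^2$ if $\|w\|$ is below a fixed threshold. Above the threshold the same bound holds because $v\in H^1(\Omega)$. We conclude by taking the infimum over $w$.
\end{proof}

\begin{remark}
The Lipschitz continuity of $h$ was used only in the last implication. By Corollary~\ref{Cor:Cacc} and Lemma~\ref{Lem:Ineq}, the first statement holds if $g\in L^{d,\infty}(\Omega)$ and $d\ge3$, or if $g\in L^p(\Omega)$ with $p>2$ and $d=2$. For such data the solution is thus directionally differentiable with respect to both obstacles in the energy norm, on any bounded open set and for measurable coefficients.
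\end{remark}

\end{document}
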